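# The Gain from Inefficiency in Plug-in Estimation of Directionally Differentiable Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks whether a plug-in estimator $\phi(\hat\theta_n)$ of a directionally differentiable functional should use an efficient first stage $\hat\theta_n$. The local asymptotic minimax bound of Fang (2014) says that it should, up to a constant shift. We show that this bound is false and determine by how much. For real valued $\phi$, quadratic loss and a $d$-dimensional first stage with nonsingular efficiency bound, the largest factor by which a regular first stage can beat it is of order $\sqrt d$. For each centered normal first stage we find the largest factor over all functionals, up to absolute constants. In infinite dimensions the claimed bound can be infinite while a plug-in estimator has finite risk. Allowing all normal first stages, or random shifts with $e^{\sqrt d}$ values, can still lose a factor of order $\sqrt d$. When the directional derivative is convex, the bound is correct within a factor of two.

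KEYWORDS: Directional differentiability, Local asymptotic minimaxity, Plug-in, Purification

## 1 Introduction

Many parameters in econometrics have the form $\phi(\theta_0)$, where $\theta_0$ admits regular estimators and $\phi$ is a known map. If $\phi$ is differentiable, an efficient estimator of $\theta_0$ yields an efficient estimator of $\phi(\theta_0)$ (van der Vaart, 1991). If $\phi$ is only directionally differentiable, no regular estimator of $\phi(\theta_0)$ exists (Hirano and Porter, 2012). It is then no longer clear that precision in the first stage is desirable.

Fang (2014) studies this question for plug-in estimators $\phi(\hat\theta_n)$ with an arbitrary regular first stage $\hat\theta_n$. Let $f$ be the directional derivative of $\phi$ at $\theta_0$, and let $\mathbb G_0$ be the efficient Gaussian limit for estimating $\theta_0$. Under quadratic loss, and when $\mathbb G_0$ has full support, Theorem 3.1 of that paper states that every such estimator has local asymptotic minimax risk at least

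$$B_f\equiv\inf_u\sup_x E\big[\{f(x+\mathbb G_0+u)-f(x)\}^2\big].\tag{1.1}$$

This is the risk of an efficient first stage with the best constant shift. It would follow that the noise term in the convolution theorem is never useful.

We show that the noise can be far more useful than any constant. In a three dimensional normal model, an estimator that discards fifteen sixteenths of the observations on one coordinate has risk below (1.1). This refutes Theorem 3.1 and Corollary 3.1 of Fang (2014). Our main task is to measure the failure. Throughout, $\phi$ is real valued, the loss is quadratic, and $\mathbb G_0$ has full support.

Our first result concerns a given first stage with a centered normal limit in $\mathbf R^d$. Let $\lambda_1,\dots,\lambda_d\in(0,1]$ be its relative efficiencies along principal directions, with average $\bar\lambda$. Over all functionals, the largest ratio of (1.1) to its plug-in risk equals

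$$\bar\lambda+\Big\{\sum_{i=1}^d(\lambda_i-\bar\lambda)^2\Big\}^{1/2}$$

up to absolute constants. The gain thus comes from inefficiency that is uneven across directions. It can be of order $\sqrt d$, and no regular first stage gains more. By contrast, a constant shift never lowers the risk by more than a factor of four. For Gaussian first stages in infinite dimensions we obtain a dichotomy: either the ratio is bounded over all functionals, or it is infinite for a single one.

We then examine two natural repairs of (1.1). One is to optimize over all normal first stages. We construct a functional for which all of them have risk at least of order $\sqrt d$, while a non-normal first stage has bounded risk. The other is to let the shift take $M$ random values. Relative to the best normal first stage, its worst case loss is of exact order $\min\{\sqrt d,\,1+d/\log(2M)\}$. The functionals behind these results are constructed for the purpose. They cannot be convex, since for convex or concave $f$ we show that (1.1) is at most twice the correct bound.

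The closest work is Fang (2014), from which we take the framework and the reduction in Lemma 2.1. The passage from random to constant shifts there adapts a purification argument of Song (2014), based on Dvoretzky et al. (1951). Ponomarev (2022) considers adjustments both inside and outside $\phi$, and Takatsu and Kuchibhotla (2024) give lower bounds for arbitrary estimators. It is well known that estimators of other forms can beat the plug-in for particular nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Our comparisons all take place within the plug-in class. Added noise is also known to help some fixed suboptimal estimators (Chen et al., 2008), but we know of no earlier counterexample to (1.1) or analysis of the size of the gain. Our upper bounds use two classical devices: the chi-square comparison of Gaussian mixtures from minimax testing (Ingster and Suslina, 2003), and the random coding argument of Wyner (1975).

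Section 2 sets up the problem and introduces two examples. Section 3 determines how far the bound can be beaten, Section 4 studies the two repairs, and Section 5 concludes. Proofs are in the Appendices.

## 2 Setup, Convolution and Plug-in Risk

### 2.1 Setup and Notation

Let $\mathbb D$ be a separable Banach space and $\phi:\mathbb D\to\mathbf R$. The data have law $P_{n,h}$, where $h$ ranges over a linear subspace $H$ of a separable Hilbert space. The first stage parameter is $\theta_n(h)\in\mathbb D$.

**Assumption 2.1** *(i) The experiments are asymptotically normal: $\log dP_{n,h}/dP_{n,0}=\Delta_{n,h}-\frac12\|h\|_H^2$, where under $P_{n,0}$ the process $\Delta_{n,h}$ converges marginally to a centered Gaussian process with covariance $\langle h_1,h_2\rangle_H$.*

*(ii) For some $r_n\to\infty$ and all $h$, $r_n\{\theta_n(h)-\theta_0\}\to\theta_0'(h)$, where $\theta_0':H\to\mathbb D$ is continuous and linear with dense range.*

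*(iii) $\phi$ is Hadamard directionally differentiable at $\theta_0$ with derivative $f$. That is, $\{\phi(\theta_0+t_nz_n)-\phi(\theta_0)\}/t_n\to f(z)$ whenever $t_n\downarrow0$ and $z_n\to z$.*

The derivative belongs to the class $\mathcal F$ of continuous real functions on $\mathbb D$ with $f(tx)=tf(x)$ for $t\ge0$ (Shapiro, 1990). Conversely, every $f\in\mathcal F$ is its own derivative at zero.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_p\equiv(E|Y|^p)^{1/p}$. The letter $Z$ denotes a standard normal vector, and $c,C$ denote positive absolute constants. Distinct random vectors that are added together are independent unless otherwise indicated.

#### 2.1.1 Examples

In both examples $X_1,\dots,X_n$ are i.i.d. $N(\theta,\Sigma_0)$ with $\theta=h/\sqrt n$, so that $\theta_0=0$ and $f=\phi$.

**Example 2.1** (Excess over a Tolerance). Let $\theta=(\alpha,\beta)\in\mathbf R^2\times\mathbf R$, $\Sigma_0=\mathrm{diag}(1,1,1/144)$, and

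$$\phi(\theta)=\max\{|\alpha|-|\beta|,0\}.$$

We estimate $\alpha$ by the sample mean and $\beta$ by the mean of the first $\lceil n/16\rceil$ observations. ■

**Example 2.2** (Contrast of Two Signal Strengths). Let $d$ be even, $\theta=(\alpha,\beta)\in\mathbf R^{d/2}\times\mathbf R^{d/2}$, $\Sigma_0=I$, and

$$\phi(\theta)=\bigg\{\frac{\big|\,|\alpha|^2-|\beta|^2/2\,\big|}{\sqrt d}+\frac{|\alpha|^2+|\beta|^2/2}{d}\bigg\}^{1/2}.$$

We estimate $\alpha$ by the sample mean and $\beta$ by the mean of the first $\lceil n/2\rceil$ observations. ■

### 2.2 Convolution and Local Asymptotic Minimaxity

An estimator $\hat\theta_n$ is regular if, under each $P_{n,h}$, $r_n\{\hat\theta_n-\theta_n(h)\}$ converges weakly to a limit $\mathbb G$ that does not depend on $h$. We suppose that such an estimator exists. By the convolution theorem (van der Vaart and Wellner, 1996, Section 3.11), every such limit has the law of $\mathbb G_0+U$. Here $\mathbb G_0$ is a centered Gaussian element determined by the model, and $U$ is independent noise. By Assumption 2.1(ii), $\mathbb G_0$ has full support. For $\mathbb D=\mathbf R^d$ this means that its covariance $\Sigma_0$ is nonsingular.

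For a random element $\xi$ of $\mathbb D$, define

$$R_f(\xi)\equiv\sup_{x\in\mathbb D}E\big[\{f(x+\xi)-f(x)\}^2\big].$$

The next lemma records the valid first step of Fang's argument.

**Lemma 2.1** *Let Assumption 2.1 hold and let $\hat\theta_n$ be regular with limit $\mathbb G$. Then*

$$\sup_{I\subset H\text{ finite}}\liminf_{n\to\infty}\max_{h\in I}E_{n,h}\big[r_n^2\{\phi(\hat\theta_n)-\phi(\theta_n(h))\}^2\big]\ge R_f(\mathbb G).\tag{2.1}$$

*Equality holds if the losses are uniformly integrable for each $h$.*

A valid lower bound for plug-in estimators is therefore

$$V_f\equiv\inf_U R_f(\mathbb G_0+U),$$

where the infimum is over all laws of $U$. The quantity $B_f$ in (1.1) restricts $U$ to constants.

**Remark 2.1.** Every triple $(f,\mathbb G_0,U)$ arises in a model satisfying Assumption 2.1. Let the $X_i-h/\sqrt n$ be i.i.d. copies of $\mathbb G_0$, with $h$ in its Cameron–Martin space, and let $\phi=f$. The difference $X_1-X_2$ is ancillary, atomless and independent of $\bar X_n$. Hence some measurable function $\psi(X_1-X_2)$ has the law of $U$. The nonrandomized estimator $\bar X_n+\psi(X_1-X_2)/\sqrt n$ is regular, and its normalized maximum plug-in risk equals $R_f(\mathbb G_0+U)$ for every $n\ge2$. We may thus state all results in terms of $R_f$. ■

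## 3 The Gain from an Inefficient First Stage

### 3.1 Constant Shifts

We begin with what constant shifts can achieve.

**Proposition 3.1** *Let $f\in\mathcal F$.*

*(i) $B_f\le R_f(\mathbb G_0)\le4B_f$, and no constant smaller than 4 works in all dimensions.*

*(ii) If $f$ is convex or concave, then $B_f\le2V_f$.*

Part (ii) covers the best treatment and interval regression examples of Fang (2014). The bound $R_f(\mathbb G_0)\le 4B_f$ persists if a second constant may be added outside $\phi$, since its proof also applies to the map $(x,y)\mapsto f(x)+y$.

### 3.2 Sharp Bounds

Let $\mathbb D=\mathbf R^d$ and consider a regular first stage with limit $\mathbb G\sim N(0,\Sigma)$, so that $\Sigma-\Sigma_0$ is positive semidefinite. Let $\lambda_1,\dots,\lambda_d\in(0,1]$ be the eigenvalues of $\Sigma^{-1}\Sigma_0$, and set

$$\bar\lambda\equiv\frac1d\sum_i\lambda_i,\qquad\delta\equiv\Big\{\sum_i(\lambda_i-\bar\lambda)^2\Big\}^{1/2}.\tag{3.1}$$

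Suprema of ratios below are over those $f\in\mathcal F$ for which the denominator is positive and finite. In $\mathbf R^d$ all such $f$ are Lipschitz, by Lemma A.3.

**Theorem 3.1** *For every such pair $(\Sigma_0,\Sigma)$,*

$$\frac{\bar\lambda+\delta}{45}\le\sup_f\frac{B_f}{R_f(\mathbb G)}\le8(\bar\lambda+\delta).$$

*If $\delta>0$, choose coordinates in which $\Sigma=I$ and put $J\equiv(\Sigma_0-\bar\lambda I)/\delta$. Then*

$$f_J(x)\equiv\big\{|Jx|^2+|x^\intercal Jx|\big\}^{1/2}\tag{3.2}$$

*satisfies $R_{f_J}(\mathbb G)\le11$, $R_{f_J}(\mathbb G_0)\ge\delta$ and $B_{f_J}\ge\delta/4$.*

The reason is that $J$ has trace zero. The plug-in estimator of $x^\intercal Jx$ is therefore unbiased at every $x$ under the inefficient first stage, but has bias $\delta$ under the efficient one. A constant shift can cancel that bias at one point, at the cost of a term linear in $x$ elsewhere. The term $|Jx|^2$ in (3.2) keeps the variance bounded.

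Optimizing over all regular first stages, normal or not, gives the size of the error in (1.1).

**Theorem 3.2** *For $\mathbb D=\mathbf R^d$ and every nonsingular $\Sigma_0$,*

$$\frac{\sqrt d}{90}\le\sup_f\frac{B_f}{V_f}\le8\sqrt d.$$

Now let $\mathbb D$ be infinite dimensional and $\mathbb G=\mathbb G_0+U$ with $U$ centered Gaussian. For a continuous linear surjection $T:\mathbb D\to\mathbf R^k$, let $\delta(T)$ be the dispersion (3.1) of the pair $(T\mathbb G_0,T\mathbb G)$. Let $\delta_*$ be the supremum of $\delta(T)$ over all $k$ and $T$.

**Theorem 3.3** *(i) If $\delta_*<\infty$, then $B_f\le14(1+\delta_*)R_f(\mathbb G)$ for all $f\in\mathcal F$.*

*(ii) If $\delta_*=\infty$, there is $f\in\mathcal F$ with $R_f(\mathbb G)<\infty$ and $B_f=\infty$.*

Case (ii) occurs, for instance, when $\mathbb G_0$ has two independent infinite dimensional components and the first stage doubles the covariance of one of them. The functional in (ii) is not Lipschitz, but Theorem 3.1 of Fang (2014) does not require it to be.

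#### 3.2.1 Examples Revisited

In both examples $\phi$ is Lipschitz and the first stage errors are normal with convergent covariances, so equality holds in (2.1). All hypotheses of Theorem 3.1 and Corollary 3.1 in Fang (2014) are met.

**Example 2.1** (Continued). Here $\Sigma=\mathrm{diag}(1,1,1/9)$. Appendix B shows that

$$R_f(\mathbb G)<1.81<11/6\le B_f.$$

The claimed bound thus fails already for $d=3$. ■

**Example 2.2** (Continued). Half of the $\lambda_i$ equal $1$ and half equal $1/2$, so $\delta=\sqrt d/4$. In the coordinates $(\alpha,\beta/\sqrt2)$ the functional is $f_J$. The claimed lower bound is at least $\sqrt d/16$, whereas discarding half of the observations on $\beta$ gives risk at most $11$. ■

**Remark 3.1.** The gap in Fang (2014) is the second inequality in display (A.9) of that paper. Purification represents the noise as a function of an auxiliary uniform variable, but it does not make that function constant. The risk averaged over $u$ can be small at every local parameter even though each single $u$ does badly at some local parameter. In Example 2.1, any constant shift in the estimate of $\beta$ is undone by a local parameter of the opposite sign. ■

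## 4 How Complex Must the Noise Be?

Computing $V_f$ requires a search over all laws on $\mathbb D$, so one would like a smaller class that suffices. Let $\mathbb D=\mathbf R^d$ and define

$$V_f^N\equiv\inf\{R_f(\mathbb G_0+U):U\text{ is normal, with any mean and covariance}\},$$

$$B_f(M)\equiv\inf\{R_f(\mathbb G_0+U):U\text{ takes at most }M\text{ values}\}.$$

Degenerate normal laws are allowed, so both quantities lie between $V_f$ and $B_f$. The first covers every regular estimator with a normal limit.

### 4.1 Normal First Stages

Normal noise attains the worst case order in Theorem 3.2. For a given functional, however, it can be of no real use.

**Theorem 4.1** *For every $d$ and nonsingular $\Sigma_0$, there is a Lipschitz $f\in\mathcal F$ with $V_f\le C$ and $V_f^N\ge c\sqrt d$.*

By Theorem 3.2, this gap has the largest possible order. In standardized coordinates, the good first stage moves one randomly chosen coordinate by about $\sqrt d$ standard errors. This raises the mean square of the coordinates while barely changing their empirical characteristic function. The functional compares these two statistics.

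### 4.2 Finitely Many Shifts

Purification would reduce the noise to a single value. The next result gives the cost of reducing it to $M$ values. Let

$$\rho(d,M)\equiv\min\Big\{\sqrt d,\ 1+\frac{d}{\log(2M)}\Big\}.$$

**Theorem 4.2** *Let $\Sigma_0$ be nonsingular.*

*(i) $B_f(M)\le36\,\rho(d,M)V_f^N$ for all $f\in\mathcal F$ and $M\ge1$.*

*(ii) There is a Lipschitz $f\in\mathcal F$ with $V_f^N\le C$ and $B_f(M)\ge c\,\rho(d,M)$ for all $M\ge1$.*

For the functional in (ii), $e^{\sqrt d}$ shifts do no better than one, up to a constant factor. Bounded risk requires a number of shifts exponential in $d$.

## 5 Conclusion

An efficient first stage need not be optimal for plug-in estimation of a directionally differentiable functional, even after the best constant shift. For real valued functionals under quadratic loss, the worst case cost of efficiency is of order $\sqrt d$, and restricting attention to normal first stages has a worst case cost of the same order. We have not optimized the absolute constants. The identity $B_f=V_f$ holds for $d=1$ by Lemma A.3, and it fails for $d=3$. We do not know whether it holds for $d=2$, or for all convex $f$.

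## Appendix A Proofs of Main Results

We use the following notation.

| Symbol | Meaning |
|---|---|
| $N_f(\xi)$ | $R_f(\xi)^{1/2}$, also defined for constant $\xi$. |
| $K(\eta,\xi)$ | $E[p(\xi)^2]$, where $p$ is the density of the law of $\eta$ relative to that of $\xi$; infinite if there is none. |
| $a_+,\ a_-$ | The positive and negative parts of $a$. |

Adding the same independent term to $\eta$ and $\xi$ does not increase $K(\eta,\xi)$, by Jensen's inequality. If $\eta\sim N(0,t^2(I+Q))$ with $\|Q\|_F^2\le1/2$, direct integration gives

$$K(\eta,tZ)=\det(I-Q^2)^{-1/2}\le\sqrt2,\qquad K(v+tZ,tZ)=e^{|v|^2/t^2}.\tag{A.1}$$

We also use the Gaussian Poincaré inequality $\mathrm{Var}\,g(Z)\le E|\nabla g(Z)|^2$. All statements in $\mathbf R^d$ are invariant under invertible linear changes of coordinates.

**Proof of Lemma 2.1:** By the Delta method for directionally differentiable maps (Shapiro, 1991), under $P_{n,h}$ the normalized error converges weakly to $f(x+\mathbb G)-f(x)$, where $x=\theta_0'(h)$. The lower limit of the risk at $h$ is at least the second moment of this variable, and under uniform integrability the risk converges to it. That second moment is lower semicontinuous in $x$ by Fatou's lemma. Its supremum over the dense set $\theta_0'(H)$ therefore equals $R_f(\mathbb G)$. ■

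**Proof of Proposition 3.1:** (i) The first inequality follows by taking $u=0$. The second is Lemma A.1(ii) with $\xi=\mathbb G_0+u$.

For sharpness, let $f(x)=\max_ix_i$, $\mathbb G_0=Z$ and $w=Ef(Z)$. Then $R_f(Z)\ge w^2$. At every $x$, the variable $f(x+Z)-f(x)$ has mean in $[0,w]$ and variance at most one. Shifting all coordinates by $-w/2$ gives $B_f\le w^2/4+1$, and $w\to\infty$ as $d\to\infty$.

(ii) We may take $f$ convex. Conditioning $U$ on $\|U\|\le t$ multiplies the risk by at most $1/P(\|U\|\le t)$, so it suffices to consider bounded $U$. Put $u=EU$, $\xi=\mathbb G_0+U$ and $D=f(x+\mathbb G_0+u)-f(x)$. Jensen's inequality over $U$ gives

$$ED_+^2\le E\{f(x+\xi)-f(x)\}_+^2\le R_f(\xi).$$

If $f$ has Gateaux derivative $v$ at $x$, then $D\ge v(\mathbb G_0+u)$. By Jensen's inequality and Lemma A.1(iii),

$$ED_-^2\le Ev(\mathbb G_0+u)^2\le Ev(\xi)^2\le R_f(\xi).$$

By Mazur's theorem, a continuous convex function on a separable Banach space is Gateaux differentiable on a dense set. Lower semicontinuity then extends $ED^2\le2R_f(\xi)$ to all $x$. ■

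**Lemma A.1** *Let $f\in\mathcal F$, $t>0$ and $u\in\mathbb D$.*

*(i) $N_f(t\xi)=tN_f(\xi)$, $N_f(-u)=N_f(u)$, and $N_f(\xi+\eta)\le N_f(\xi)+N_f(\eta)$ for independent $\xi,\eta$.*

*(ii) If $E\|\xi\|<\infty$, then $N_f(\xi-E\xi)\le2N_f(\xi)$.*

*(iii) If $f$ has Gateaux derivative $v$ at some point, then $Ev(\xi)^2\le R_f(\xi)$.*

**Proof:** The first two claims in (i) follow by replacing $x$ with $tx$ and $x+u$ in the supremum. For the third, add and subtract $f(x+\xi)$, use Minkowski's inequality, and condition on $\xi$.

For (ii), the average $\bar\xi_k$ of $k$ independent copies of $\xi$ has $N_f(\bar\xi_k)\le N_f(\xi)$ by (i). The strong law and Fatou's lemma give $N_f(E\xi)\le N_f(\xi)$. Now apply (i) to $\xi+(-E\xi)$.

For (iii), apply Fatou's lemma to $t^{-2}E\{f(x+t\xi)-f(x)\}^2\le R_f(\xi)$ as $t\downarrow0$. ■

**Proof of Theorem 3.1:** Choose coordinates with $\Sigma=I$ and $\Sigma_0=\mathrm{diag}(\lambda_i)$.

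*Upper bound.* Let $N=N_f(\mathbb G)<\infty$, $t^2=\sqrt2(\bar\lambda+\delta)$ and $s^2=t^2-\bar\lambda$. Then $\mathbb G_0+s\mathbb G$ has covariance $t^2(I+Q)$ with $Q=(\Sigma_0-\bar\lambda I)/t^2$, and $\|Q\|_F^2\le1/2$. By (A.1) and Lemma A.2, the squared bias at any $x$ satisfies

$$\{Ef(x+\mathbb G_0)-f(x)\}^2\le(1+2^{1/4})^2t^2N^2\le6.8(\bar\lambda+\delta)N^2.\tag{A.2}$$

By Lemma A.3 and the Poincaré inequality, the variance is at most $N^2\max_i\lambda_i\le(\bar\lambda+\delta)N^2$. Hence $B_f\le R_f(\mathbb G_0)\le8(\bar\lambda+\delta)N^2$.

*Lower bound.* The coordinate functional with the largest $\lambda_i$ has ratio $\max_i\lambda_i\ge\bar\lambda$. This settles the case $\delta=0$. Suppose $\delta>0$, and note that

$$\mathrm{tr}\,J=0,\qquad\|J\|_F=1,\qquad\mathrm{tr}(J\Sigma_0)=\delta.$$

The function $(a^2+|q|)^{1/2}$ is 1-Lipschitz in $a$. For $a\ge0$, changing $q$ by $b$ changes it by at most $\min\{|b|^{1/2},|b|/(2a)\}$. Take $a=|Jx|$ and $q=x^\intercal Jx$. To pass from $x$ to $x+z$, first change $q$ by $2(Jx)^\intercal z$, then by $z^\intercal Jz$, and finally change $a$. This yields

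$$|f_J(x+z)-f_J(x)|\le|v^\intercal z|+|z^\intercal Jz|^{1/2}+|Jz|,$$

where $v=Jx/|Jx|$, or $v=0$ if $Jx=0$. Since $E|JZ|^2=1$ and $E(Z^\intercal JZ)^2=2$, we obtain $R_{f_J}(\mathbb G)\le(2+2^{1/4})^2<11$.

Taking $x=0$ gives $R_{f_J}(\mathbb G_0)\ge E[\mathbb G_0^\intercal J\mathbb G_0]=\delta$, so $B_{f_J}\ge\delta/4$ by Proposition 3.1. The supremum is therefore at least $\max\{\bar\lambda,\delta/44\}\ge(\bar\lambda+\delta)/45$. ■

**Lemma A.2** *Let $f\in\mathcal F$, let $\eta,\xi$ be independent, and let $s,t>0$. If $K\equiv K(\eta+s\xi,t\xi)<\infty$, then for all $x$,*

$$E|f(x+\eta)-f(x)|\le(s+t\sqrt K)N_f(\xi).$$

**Proof:** Conditioning on $\eta$ gives $E|f(x+\eta+s\xi)-f(x+\eta)|\le sN_f(\xi)$. A change of measure and the Cauchy–Schwarz inequality give $E|f(x+\eta+s\xi)-f(x)|\le\sqrt K\,N_f(t\xi)$. ■

**Lemma A.3** *Let $\mathbb D=\mathbf R^d$, $f\in\mathcal F$ and $\xi=Z+U$. If $N_f(\xi)<\infty$, then $f$ is Lipschitz with constant at most $N_f(\xi)$.*

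**Proof:** Apply Lemma A.2 with $\eta$ equal to a constant $v$ and $s=t=|v|$. By (A.1), $K\le e$, so $f$ is Lipschitz and hence differentiable almost everywhere. At points of differentiability, Lemma A.1(iii) gives $|\nabla f(x)|^2\le E(\nabla f(x)^\intercal\xi)^2\le R_f(\xi)$. ■

**Proof of Theorem 3.2:** For the upper bound, take $\Sigma_0=I$ and $\xi=Z+U$ with $R_f(\xi)<\infty$. Let $\eta$ be an independent copy of $Z$, and let $s=t=(2d)^{1/4}$. By (A.1) with $Q=s^{-2}I$,

$$K(\eta+s\xi,s\xi)\le K(\eta+sZ,sZ)\le\sqrt2.$$

Lemma A.2 bounds the squared bias of $f(x+\eta)$ by $6.8\sqrt d\,R_f(\xi)$. Lemma A.3 and the Poincaré inequality bound its variance by $R_f(\xi)$. Thus $B_f\le8\sqrt d\,R_f(\xi)$.

For the lower bound, apply Theorem 3.1 with $\lceil d/2\rceil$ of the $\lambda_i$ equal to one and the rest tending to zero. In the limit $\bar\lambda\ge1/2$ and $\delta^2\ge(d-1)/4$, so $\bar\lambda+\delta\ge\sqrt d/2$. Finally $V_f\le R_f(\mathbb G)$, and $V_f>0$ for $f\ne0$ by Lemma A.3. ■

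**Proof of Theorem 3.3:** (i) Let $N=N_f(\mathbb G)<\infty$. By Gram–Schmidt, choose continuous linear functionals $\ell_1,\ell_2,\dots$ that separate points and such that the $\ell_i(\mathbb G)$ are i.i.d. standard normal. They generate the Borel $\sigma$-field of $\mathbb D$.

Let $A_k$ be the covariance of $(\ell_i(\mathbb G_0))_{i\le k}$, and let $a\in[0,1]$ be a limit point of $a_k\equiv\mathrm{tr}(A_k)/k$. For $j\le k$, $A_j$ is a principal submatrix of $A_k$, so $\|A_j-a_kI\|_F\le\delta_*$. Hence $\|A_j-aI\|_F\le\delta_*$ for all $j$.

Set $t^2=\sqrt2(1+\delta_*)$ and $s^2=t^2-a$. The densities of $\mathbb G_0+s\mathbb G$ relative to $t\mathbb G$ on $\sigma(\ell_1,\dots,\ell_k)$ form a martingale. By (A.1) their second moments are at most $\sqrt2$, so $K(\mathbb G_0+s\mathbb G,t\mathbb G)\le\sqrt2$. As in (A.2), the squared bias of $f(x+\mathbb G_0)$ is at most $6.8(1+\delta_*)N^2$.

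For the variance, put $w_i=E[\ell_i(\mathbb G)\mathbb G]$ and $P_ky=\sum_{i\le k}\ell_i(y)w_i$. Since $\ell_i(w_j)=1\{i=j\}$, the same martingale argument gives $K(v+|z|\mathbb G,|z|\mathbb G)=e$ for $v=\sum_{i\le k}z_iw_i\neq0$. By Lemma A.2, the map $z\mapsto f(x+\sum_{i\le k}z_iw_i)$ is $(1+\sqrt e)N$-Lipschitz. The eigenvalues of $A_k$ are at most one, so

$$\mathrm{Var}\,f(x+P_k\mathbb G_0)\le(1+\sqrt e)^2N^2\le7.1N^2.$$

Now $P_k\mathbb G=E[\mathbb G\mid\ell_1(\mathbb G),\dots,\ell_k(\mathbb G)]$. Jensen's inequality over $U$ and martingale convergence give

$$E\|\mathbb G_0-P_k\mathbb G_0\|^2\le E\|\mathbb G-P_k\mathbb G\|^2\to0.$$

Variance is lower semicontinuous under convergence in probability, so $\mathrm{Var}\,f(x+\mathbb G_0)\le7.1N^2$. Adding the two bounds proves (i).

(ii) Write $\mathbb D=\mathbb D_1\times\mathbf R^2$. Given $T$, let $W$ be the span of its component functionals. Those that vanish on $\{0\}\times\mathbf R^2$ form a subspace $W'$ of codimension at most two.

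Choose a basis $T'$ of $W'$ that is orthonormal under $\mathbb G$, and extend it to such a basis of $W$. Let $A'$ and $A$ be the corresponding covariances under $\mathbb G_0$, and let $a'$ be the mean eigenvalue of $A'$. Every row and column of $A-a'I$ has norm at most one. Therefore

$$\delta(T')^2=\|A'-a'I\|_F^2\ge\|A-a'I\|_F^2-4\ge\delta(T)^2-4.$$

So there are maps $T_j$ that depend only on the $\mathbb D_1$ component and have $\delta(T_j)\to\infty$. Composing them with the functionals (3.2) gives nonnegative $f_j$ with $R_{f_j}(\mathbb G)\le11$ and $R_{f_j}(\mathbb G_0)\to\infty$. Lemma A.4 yields $f$ with $R_f(\mathbb G)<\infty=R_f(\mathbb G_0)$. By Proposition 3.1, $B_f=\infty$. ■

**Lemma A.4** *Let $f_1,f_2,\dots$ be nonnegative, continuous and positively homogeneous on $\mathbb D_1$. There is a continuous positively homogeneous $f$ on $\mathbb D_1\times\mathbf R^2$ such that, for every joint law of $(\xi,\zeta)$,*

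$$\sup_jN_{f_j}(\xi)\le N_f((\xi,\zeta))\le\sup_jN_{f_j}(\xi)+\|\zeta\|_2.$$

**Proof:** Take disjoint nonempty open sectors $S_j\subset\mathbf R^2$ with vertex at the origin. Let $b_j(y)$ be the distance from $y$ to the complement of $S_j$, and put

$$f(x,y)\equiv\sup_j\min\{f_j(x),b_j(y)\}.$$

This function is positively homogeneous and 1-Lipschitz in $y$. For fixed $y$ at most one $b_j(y)$ is nonzero, so $f(\cdot,y)$ is a truncation of a single $f_j$. Continuity follows. So does the upper bound, by changing first $x$ and then $y$.

For $y\in S_j$ and $t\to\infty$, the difference $f(x+\xi,ty+\zeta)-f(x,ty)$ converges pointwise to $f_j(x+\xi)-f_j(x)$. Fatou's lemma gives the lower bound. ■

**Proof of Theorem 4.1:** Take $\Sigma_0=I$ and $k=d-1$. For $k<1000$ a coordinate functional suffices if $c$ is small enough, so let $k\ge1000$. On $\mathbf R^k$ define

$$a(x)\equiv\frac{|x|^2}k,\qquad b(x)\equiv\frac1k\sum_i\cos x_i,\qquad g(x)\equiv\Psi(a(x),b(x)),$$

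where

$$\Psi(a,b)\equiv\chi(a)\sin\{\sqrt k\,(be^{a/4}-1)\},\qquad\chi(a)\equiv\min\{1,(2-a)_+\}.$$

*Step 1: A good noise.* Let $U$ be uniform on the $2k$ points $\pm\sqrt k\,e_i$, where the $e_i$ are the coordinate vectors. Put $\xi=Z+U$. We claim that

$$\|g(x+\sigma\xi)-g(x)\|_2\le20\sigma\quad\text{for all }x\text{ and }\sigma>0.\tag{A.3}$$

For $\sigma\ge1$ this follows from $|g|\le1$. If $a(x)\ge2$, then $g(x)=\chi(a(x))=0$. Since $|g|\le\chi\circ a$ and $\chi\circ a$ is $\sqrt{8/k}$-Lipschitz, the left side is then at most $\sigma\sqrt{8/k}\,\|\xi\|_2=4\sigma$.

Suppose $\sigma<1$ and $a(x)<2$. We have $E\xi\xi^\intercal=2I$ and $\mathrm{Var}|\xi|^2=6k$, so

$$\|a(x+\sigma\xi)-a(x)-2\sigma^2\|_2\le\frac{2\sqrt2\,\sigma|x|+\sigma^2\sqrt{6k}}k\le\frac{7\sigma}{\sqrt k}.$$

The variable $b(x+\sigma Z)$ has mean $e^{-\sigma^2/2}b(x)$ and variance at most $\sigma^2/k$. Adding $\sigma U$ moves one coordinate and changes $b$ by at most $\sigma/\sqrt k$. Thus

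$$\|b(x+\sigma\xi)-e^{-\sigma^2/2}b(x)\|_2\le\frac{2\sigma}{\sqrt k}.$$

On $[0,\infty)\times[-1,1]$, $\Psi$ is $2\sqrt k$-Lipschitz in each argument, so these two errors contribute at most $18\sigma$. The map $(a,b)\mapsto(a+2\sigma^2,e^{-\sigma^2/2}b)$ preserves $be^{a/4}$, so it changes $\Psi$ by at most $2\sigma^2$. This proves (A.3).

*Step 2: Homogenization.* The function $g$ is Lipschitz with compact support. Hence $\tau\mapsto\tau g(x/\tau)$ is Lipschitz on $(0,\infty)$ uniformly in $x$, and tends to zero as $\tau\downarrow0$. For small enough $\epsilon>0$, the function

$$f(x,y)\equiv\begin{cases}\epsilon y\,g(x/(\epsilon y))&\text{if }y>0,\\ y&\text{if }y\le0\end{cases}$$

is therefore a Lipschitz member of $\mathcal F$ that is 1-Lipschitz in $y$. Add $U$ to the first $k$ coordinates and nothing to the last. Then (A.3) gives $V_f\le21^2$.

*Step 3: Variances of a normal competitor.* Let $(\eta,\zeta)$ be a centered normal vector in $\mathbf R^k\times\mathbf R$, with arbitrary correlations and with $v_i\equiv E\eta_i^2\ge1$. Put $N=N_f((\eta,\zeta))$. By Lemma A.1(ii), it suffices to prove $N^2\ge c\sqrt k$ for all such vectors. We may assume $N^2\le\sqrt k/100$.

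Lemma A.1(iii) at a point with $y<0$ gives $\|\zeta\|_2\le N$. Evaluating the risk at $(x/\sigma,1/(\epsilon\sigma))$ and using the Lipschitz property in $y$, we get

$$\|g(x+\sigma\eta)-g(x)\|_2\le2N\sigma\quad\text{for all }x\text{ and }\sigma>0.\tag{A.4}$$

Write $q(x)\equiv\sqrt k\{b(x)e^{a(x)/4}-1\}$, so that $g=\sin q$ where $a\le1$. For $\sqrt k/2<\tau<\sqrt k$,

$$\frac{d}{d\tau}q(\tau e_i)=\frac{e^{\tau^2/(4k)}}{\sqrt k}\Big\{\frac\tau2b(\tau e_i)-\sin\tau\Big\}\ge\frac{1-2/k}4-\frac1{\sqrt k}\ge\frac15.$$

Since $\sqrt k/10>\pi$, the value $q(\tau e_i)$ is a multiple of $\pi$ for some $\tau$ in this interval. At that point $g$ is smooth and $|\nabla g|\ge1/5$. The gradient is parallel to $e_i$, because $g$ is even in each coordinate. Letting $\sigma\downarrow0$ in (A.4) and using Fatou's lemma gives

$$v_i\le100N^2\le\sqrt k\quad\text{for all }i.\tag{A.5}$$

*Step 4: Bias at the origin.* Let $m(x)\equiv k^{-1}\sum_ix_i^4$, so that $1-a/2\le b\le1-a/2+m/24$. We also have $(1-a/2)e^{a/4}\le1-a/4$. For $a\le1$ it follows that

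$$q\le\sqrt k\,(-a/4+m/18),\qquad|q|\le\sqrt k\,a/2.$$

As $\sin q\le q+q^2$, we obtain

$$g\le-\frac{\sqrt k\,a}4+\frac{\sqrt k\,m}{18}+\frac{ka^2}4.\tag{A.6}$$

This also holds for $a>1$, where the right side exceeds one.

Evaluate (A.6) at $\sigma\eta$, with $\sigma$ chosen so that $Ea(\sigma\eta)=\mu\equiv1/(12\sqrt k)$. Since all $v_i\ge1$, we have $\sigma^2\le\mu$. Normality and Minkowski's inequality give $Ea^2\le3\mu^2$. By (A.5), $Em\le3\mu\sigma^2\max_iv_i\le\mu/4$. Hence

$$Eg(\sigma\eta)\le\frac1{12}\Big(-\frac14+\frac1{72}+\frac1{16}\Big)\le-\frac1{72}.$$

Since $g(0)=0$, (A.4) yields $2N\sigma\ge1/72$. Therefore $N^2\ge\sqrt k/1728$. ■

**Proof of Theorem 4.2:** (i) Theorem 3.2 gives $B_f(M)\le8\sqrt d\,V_f^N$. For the other term in $\rho$, let $\xi=\mathbb G_0+U$ be centered normal with $N\equiv N_f(\xi)<\infty$. Choose coordinates with $\xi\sim N(0,I)$ and $\Sigma_0=\mathrm{diag}(\lambda_i)$. Put $s^2=d/\log(2M)$ and $t^2=1+s^2$.

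Let $p_u$ be the density of $N(u,\Sigma_0+s^2I)$ relative to $N(0,t^2I)$. Then $Ep_U(y)=1$ for every $y$, and Gaussian integration gives

$$E\,p_U(tZ)^2=\prod_i\frac{t^2}{\lambda_i+s^2}\le(1+s^{-2})^d\le2M.$$

For independent copies $u_1,\dots,u_M$ of $U$, the average $\bar p=M^{-1}\sum_jp_{u_j}$ thus satisfies $E\bar p(tZ)^2\le3$. Fix values of the $u_j$ for which this inequality holds conditionally. Let $\eta$ be $\mathbb G_0$ plus a uniform draw from these values, independent of $\xi$. Then $K(\eta+s\xi,t\xi)\le3$.

Let $D=f(x+t\xi)-f(x)$. By Lemma A.3 and the Poincaré inequality applied to $D^2$,

$$ED^4\le(ED^2)^2+4t^2N^2ED^2\le5t^4N^4.$$

A change of measure and the Cauchy–Schwarz inequality give

$$\|f(x+\eta+s\xi)-f(x)\|_2\le3^{1/4}\|D\|_4\le2tN.$$

Also $\|f(x+\eta+s\xi)-f(x+\eta)\|_2\le sN$. Hence $R_f(\eta)\le9t^2N^2$. Centering an arbitrary normal $\xi$ costs a further factor of four, by Lemma A.1(ii).

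(ii) For $d\le3$ a coordinate functional suffices. Otherwise, ignoring one coordinate if necessary, write $d=2k+2$. Choose coordinates with $\Sigma_0=\mathrm{diag}(I_k,\frac12I_k,I_2)$.

On $\mathbf R^{2k}$ consider $f_J$ with $J=(2k)^{-1/2}\mathrm{diag}(I_k,-I_k)$, together with the seminorms

$$f_S(x)\equiv\frac{\max_{v\in S}|v^\intercal x|}{\sqrt{\log(2\#S)}}.$$

Here $S$ ranges over the nonempty finite subsets of a countable dense subset of the unit sphere. Let $f$ be obtained from this countable family by Lemma A.4.

Theorem 3.1 gives $R_{f_J}(Z)\le11$. Since $Ee^{(v^\intercal Z)^2/4}=\sqrt2$, Jensen's inequality gives $R_{f_S}(Z)=Ef_S(Z)^2\le4$. Adding $N(0,\frac12I_k)$ noise to the second block therefore shows that $V_f^N\le(\sqrt{11}+\sqrt2)^2$. In particular $f$ is Lipschitz, by Lemma A.3.

Now consider any noise with at most $M$ values, and let $R$ be its risk. Let $U$ and $\eta=\mathbb G_0+U$ refer to the first $2k$ coordinates. By Lemma A.4, $R\ge Ef_S(\eta)^2$ for every $S$. Singletons $S$ give $R\ge1/2$. Letting $S$ approximate the directions of the values of $U$ and applying Jensen's inequality over $\mathbb G_0$ gives

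$$R\ge\frac{E|U|^2}{\log(2M)}.$$

The functional $f_J$ gives

$$R\ge E[\eta^\intercal J\eta]\ge\frac{k/2-E|U|^2}{\sqrt{2k}}.$$

Use the first bound if $E|U|^2\ge k/4$ and the second otherwise. Together with $R\ge1/2$, this proves $R\ge c\,\rho(d,M)$. ■

## Appendix B Results for Example 2.1

Let $Z\in\mathbf R^2$ and $W\in\mathbf R$ be independent standard normals, and put $\kappa\equiv E|W|=\sqrt{2/\pi}$. Then $E|Z|=1/\kappa$. We have $\mathbb G_0=(Z,W/12)$ and $\mathbb G=(Z,W/3)$ in law. We use the fact that the norm of a shifted standard normal vector is stochastically increasing in the length of the shift.

*The claimed bound.* Given a shift $(u_1,u_2)\in\mathbf R^2\times\mathbf R$, take the local parameter $(0,-u_2)$, where $f$ vanishes. Since $(a-b)_+^2\ge a^2-2ab$ for $a,b\ge0$, the risk there is

$$E\big(|Z+u_1|-|W|/12\big)_+^2\ge E\big(|Z|-|W|/12\big)_+^2\ge2-\frac2{12}.$$

Hence $B_f\ge11/6$.

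*The inefficient first stage.* Fix a local parameter $(x,y)$ and put $r=|x|$. For $|y|\ge r$ the risk is $E(|x+Z|-|y+W/3|)_+^2$, which is nonincreasing in $|y|$. We may thus assume $|y|\le r$.

Let $D_1=|x+Z|-r$ and $D_2=|y+W/3|-|y|$. These are independent, with means $m_1,m_2\ge0$. Expanding the square gives $ED_1^2=2-2rm_1$, and $ED_2^2\le1/9$. The risk is at most

$$E(D_1-D_2)^2\le2+\frac19-2m_1w,\qquad w\equiv r+m_2.$$

Here $w\ge r$, and $w\ge E|y+W/3|\ge\kappa/3$. Jensen's inequality applied to the norm of $(r+Z_1,|Z_2|)$ gives

$$m_1\ge\sqrt{r^2+\kappa^2}-r\ge\sqrt{w^2+\kappa^2}-w.$$

Therefore

$$m_1w\ge\frac{\kappa^2}{1+\sqrt{1+\kappa^2/w^2}}\ge\frac{\kappa^2}{1+\sqrt{10}},$$

and so

$$R_f(\mathbb G)\le\frac{19}9-\frac{4}{\pi(1+\sqrt{10})}<1.81.\qquad■$$
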